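# How Often Must One Ask "Who Are Your Friends?" — The Query Complexity of Perfect Network Formation on a Ring

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user who looks for similar peers by examining friend lists has to request each list separately. We determine how many requests are needed for perfect network formation in the ring model of Wong and Marbach. Suppose that lists have length of order $\lambda=o(n/\log n)$, with $\lambda\to\infty$, and that a user wants the peers within distance $\Delta$, where $\Delta=\omega(\sqrt\lambda)$ and $\Delta=O(\lambda)$. If all users have the same fixed socialness $C<1$, the threshold number of requests is $\min\{(\lambda/\Delta)^2,\lambda^{2/3}\}$, so the cost stops growing once $\Delta$ falls below $\lambda^{2/3}$. If $C=1$, the threshold is $\lambda/\Delta$. We also determine the transition between these cases. No adaptive mechanism succeeds with any constant multiple of the threshold, and a simple voting mechanism succeeds with any diverging multiple.**

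## I. Introduction

In this paper we study what it costs a member of a peer-to-peer or social network to find the peers who share its interests. Every user holds a noisy list of apparently similar users, and can learn more by asking others for their lists. Each such question means contacting another peer, so we would like to ask as few as possible.

Wong and Marbach [1] call the outcome *perfect network formation* if a user finds the peers within latent distance $\Delta$, up to a vanishing fraction of errors. They place $2n+1$ users on a ring, with lists of length of order $\lambda$. They show that thresholding the overlap of two lists is perfect when $\Delta=\omega(\lambda^{3/4}\log^{1/4}n)$ and $\Delta=O(\lambda)$, under mild growth conditions on $\lambda$.

That mechanism reads the list of every peer it accepts. However, a list is evidence about all the users who could have appeared in it, and not only about its owner. It may therefore be possible to identify similar peers without contacting most of them. We ask how far this saving can go.

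Our contributions, for the ring model and for $\sqrt\lambda\ll\Delta=O(\lambda)$, are as follows. (a) We prove a lower bound on the number of lists that any adaptive, randomized mechanism must read when users are equally social. (b) We give a matching mechanism, which also tolerates unknown differences in socialness. At all the resolutions covered in [1], it needs only $o(\sqrt\lambda)$ lists. (c) We show that choosing all questions in advance can be polynomially more expensive.

## II. Related Work

The model is a latent space model [2], and common neighbors were analyzed in such models in [3]. The closest results on resolution assume that the whole graph is available. Chen, Kannan and Khanna [4] treat exponentially decaying edge probabilities on a line. In our units, they recover the order of points that are a distance of order $\sqrt{\lambda\log n}$ apart. Giraud, Issartel and Verzelen [5] obtain the corresponding minimax rate on a circle for unknown bi-Lipschitz kernels. The square-root scale is thus known, and our Lemma 1 is a version of the overlap estimate in [4]. These papers do not ask how much of the graph one user must read.

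Adaptive queries have been studied for other recovery problems. Cheshire and Issartel [6] recover a global ordering from repeated noisy measurements of single similarities. Basu et al. [7] recover the communities of a block model from noisy neighborhood queries, and need a linear number of queries in the absence of side information. They first screen the vertices and then query the uncertain ones, a pattern that our last step shares. We know of no earlier bounds on the number of lists needed to recover one user's latent neighborhood.

Several of our tools have precedents. Locating points from a few beacons is analyzed in [8]. Huang, Jiradilok and Mossel [9] measure distances by counting edges to a tight cluster of vertices. Shrinking a search radius geometrically appears in [10], [11], where distances can be tested or compared directly. Our lower bound uses the divergence decomposition familiar from bandit problems [12], together with a cyclic shift of consecutive labels. Such shifts are used for a fully observed ring in [13].

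## III. Model and Problem Statement

*User Distance Function:* There are $2n+1$ users on a ring, and $d(x,v)$ is the number of hops between $x$ and $v$. We fix a user $u$ at position $0$. Names are assigned to the other positions by a uniformly random bijection, so a name says nothing about a position.

*Neighborhood Discovery:* As in [1], user $x$ holds an initial neighborhood set, or *list*, $S_x$ with

$$\Pr(v\in S_x)=C_x\,e^{-2d(x,v)/\lambda}.$$

These events are independent over all ordered pairs $(x,v)$. The number $C_x$ is the *socialness* of $x$. We assume that $1-\varepsilon\le C_x\le1$, where $0\le\varepsilon\le\varepsilon_0$ for a constant $\varepsilon_0<1$. The parameters $\varepsilon$, $\lambda$ and $\Delta$ may depend on $n$. Unless stated otherwise,

$$\lambda\to\infty,\qquad \lambda=o(n/\log n),\qquad \Delta=\omega(\sqrt\lambda),\qquad \Delta=O(\lambda). \tag{1}$$

*Queries:* User $u$ knows $S_u$ and the parameters $n,\lambda,\Delta,\varepsilon$. A *query* names any user $x$ and returns the set of names in $S_x$. Peers provide no other help. A *mechanism with budget $Q$* makes at most $Q$ queries and then outputs a set $N_u$. It may be randomized, and each query may depend on all earlier answers.

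*Research Questions:* (a) Which budgets allow perfect network formation? (b) Is it necessary to choose the queries adaptively?

## IV. Main Results

The following criterion is equivalent to the two conditions in [1], that the accuracy ratio tends to $1$ and the false positive ratio tends to $0$.

**Definition 1.** *A mechanism achieves* perfect network formation with resolution $\Delta$ *if the size of the symmetric difference of $N_u$ and $\{v:d(u,v)\le\Delta\}$, divided by $\Delta$, tends to $0$ in probability.*

Define

$$r_0=(\varepsilon\lambda^2)^{1/3},\qquad r=\max\{\Delta,r_0\},\qquad Q^*=\frac{\lambda}{r}+\frac{\varepsilon\lambda^2}{r^2}.$$

**Theorem 1.** *Assume (1).*

*(a) If $Q=\omega(Q^*)$, there is a mechanism with budget $Q$ that achieves perfect network formation with resolution $\Delta$ for all values $C_x\in[1-\varepsilon,1]$, without knowing these values.*

*(b) If $C_x=1-\varepsilon$ for all $x$, and $Q=O(Q^*)$ along some subsequence, then no mechanism with budget $Q$ achieves it.*

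For a common fixed socialness $C$, the order of $Q^*$ is as follows.

| | $\sqrt\lambda\ll\Delta\le\lambda^{2/3}$ | $\lambda^{2/3}\le\Delta=O(\lambda)$ |
|---|---|---|
| $C<1$ | $\lambda^{2/3}$ | $(\lambda/\Delta)^2$ |
| $C=1$ | $\lambda/\Delta$ | $\lambda/\Delta$ |

For example, let $\lambda=n^{1/3}$, $C=1/2$ and $\Delta=n^p$. The threshold is $n^{2/9}$ for all $1/6<p\le2/9$, and it is $n^{2/3-2p}$ for $2/9\le p\le1/3$.

The table can be understood as follows. For $C<1$, reading $q$ lists locates an unqueried user to within about $\lambda/\sqrt q$. User $u$ can continue until this is below $\Delta$. Alternatively, it can stop early and query the roughly $\lambda/\sqrt q$ remaining candidates, whose own lists locate them much more precisely. The two costs of this second plan balance at $q=\lambda^{2/3}$. For $C=1$, a user rarely omits a close peer, so lists from the vicinity of $u$ have little noise there. It then pays to use each group of lists to find a closer group.

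Both savings depend on adaptivity. Put $\Gamma=\min\{\log\lambda,1/\varepsilon\}$.

**Theorem 2.** *Assume (1), and let $C_x=1-\varepsilon$ for all $x$. A mechanism that chooses all its queries after seeing only $S_u$ cannot achieve perfect network formation with resolution $\Delta$ if $Q=O\big(\lambda^2/(\Delta^2\Gamma)\big)$.*

When $\Delta=\lambda^{1/2+o(1)}$, such a mechanism needs $\lambda^{1-o(1)}$ queries. The adaptive threshold is $\lambda^{2/3}$ for fixed $C<1$, and $\lambda^{1/2-o(1)}$ for $C=1$.

For fixed $C<1$, the condition $\Delta=\omega(\sqrt\lambda)$ is necessary even with unlimited queries (see the remark in Section VI). We make no claim about smaller $\Delta$ when $\varepsilon\to0$, or about $\Delta=\omega(\lambda)$.

### A. Comparison with Neighborhood Refinement

The refinement step of [1] needs $S_v$ in order to accept $v$, so it uses at least $(2-o(1))\Delta$ queries. In the example above with $p=0.3$, this is of order $n^{0.3}$, whereas $Q^*$ is of order $n^{1/15}$. More generally, whenever $\Delta=\omega(\lambda^{2/3})$, our mechanism can find almost all similar peers while contacting a vanishing fraction of them. It also does without the condition $\lambda=\omega(\log n)$ and without knowledge of the individual $C_x$.

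## V. An Optimal Mechanism

In this section we prove Theorem 1(a). We multiply all distances by $2/\lambda$ and identify users with their positions. The users then lie at spacing $2/\lambda$ in $[-\Lambda,\Lambda]$, where $\Lambda=(2n+1)/\lambda=\omega(\log n)$. We have $\Pr(v\in S_x)=C_xe^{-d(x,v)}$, and the target set is $[-\delta,\delta]$ with $\delta=2\Delta/\lambda$. Distances to intervals are measured along $[-\Lambda,\Lambda]$.

Fix a constant $B\ge4$ with $\delta\le B$. The letters $c,K$ denote positive constants that depend only on $B$ and $\varepsilon_0$ and may change from line to line. We take $n$ large, and "whp" means with probability $1-o(1)$. For a sum $T$ of independent indicators with mean $\mu$ and variance $V$, we use the Bernstein and Chernoff bounds

$$\Pr(|T-\mu|\ge z)\le2e^{-z^2/(2V+2z/3)},\qquad \Pr(T\ge z)\le(e\mu/z)^z, \tag{2}$$

the first for $z>0$ and the second for $z>\mu$.

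### A. Distances Between Queried Users

Let $g(d)=(1+d)e^{-d}$. For $x\ne y$ put

$$G(x,y)=\frac{2\lambda\,\#(S_x\cap S_y)}{\#S_x\,\#S_y},$$

with $G=0$ if a list is empty. Let $\hat d(x,y)$ be the point of $[1/2,7B]$ at which $g$ is nearest to $G(x,y)$. Let $\bar d(x,y)$ be the point of $[1/2,7B]$ nearest to $d(x,y)$.

**Lemma 1.** *For $x\neq y$ and $z\ge0$, we have $\Pr(|\hat d(x,y)-\bar d(x,y)|\ge z)\le Ke^{-c\lambda z^2}$.*

*Proof.* Write $d=d(x,y)$. The integral of $e^{-d(x,w)-d(y,w)}$ over $w$ in the ring is $g(d)+(d-1)e^{d-2\Lambda}=g(d)+o(1/n)$. The integral of $e^{-d(x,w)}$ is $2+o(1/n)$. Both integrands have bounded variation, so

$$\mathbb E\,\#S_x=C_x\lambda+O(1),\qquad \mathbb E\,\#(S_x\cap S_y)=\tfrac12C_xC_y\lambda g(d)+O(1).$$

Each of the three counts in $G$ is a sum of independent indicators with variance $O(\lambda)$. Hence (2) gives $\Pr(|G-g(d)|\ge z)\le Ke^{-c\lambda z^2}$ for $z\le1$. The lemma follows because $|g'|\ge c$ on $[1/2,7B]$ and $|\hat d-\bar d|\le7B$. ∎

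### B. Voting on Unqueried Users

For a set $X$ of users, let $T^X_v=\#\{x\in X:v\in S_x\}$ be the number of votes that $X$ gives to $v$. If all of $X$ lies to the right of both $u$ and $v$, then $\mathbb ET^X_v=e^v\,\mathbb ET^X_u$. This holds whatever the exact positions and socialness of the voters, so the votes for $u$ calibrate the votes for everyone else. Given a right group $R$ and a left group $L$, we therefore estimate an interval $[a,b]$ by

$$W[a,b]=\{v:\ T^R_v\ge e^{a}T^R_u\ \text{ and }\ T^L_v\ge e^{-b}T^L_u\}.$$

Call $v$ *misplaced* if it belongs to exactly one of $W[a,b]$ and $[a,b]$.

The groups will themselves be chosen by voting, so some voters will be in the wrong place. Call a pair $(R,L)$ of sets of size $q$ *$(\rho,\tau)$-focused* if

$$\frac1q\sum_{x\in R}\Big(e^{\operatorname{dist}(x,[\rho,4\rho])}-1\Big)\le\frac\rho\tau, \tag{3}$$

and the same holds for $L$ with the interval $[-4\rho,-\rho]$.

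**Lemma 2.** *Let $0<\rho\le B$, let $\tau$ exceed a sufficiently large constant, and put $\zeta=\rho/\tau$. Let $(R,L)$ be a fixed $(\rho,\tau)$-focused pair with $q\ge\tau^3(\varepsilon+\rho)/\rho^2$, and let $-\rho\le a<b\le\rho$. There are a constant $K_1$ and an event $E$ of probability at least $1-4e^{-c\tau}$ such that every user $v$ with $h:=\min\{|v-a|,|v-b|\}\ge K_1\zeta$ satisfies*

$$\Pr(E\text{ and }v\text{ is misplaced})\le4e^{-c\tau h/\zeta}.$$

*Proof.* A misplaced user lies below $a$ and passes the $R$-test, or lies above $b$ and passes the $L$-test, or lies in $[a,b]$ and fails a test. By symmetry it suffices to treat the $R$-test. Write $T_v=T_v^R$ and $\mu(v)=\mathbb ET_v$.

*Means.* For $x\in R$, let $\bar x$ be the nearest point of $[\rho,4\rho]$, and put $\bar\mu(v)=\sum_{x\in R}C_xe^{-d(\bar x,v)}$. The terms of this sum are within a constant factor of one another. Replacing $\bar x$ by $x$ changes a term by a relative amount of at most $e^{|x-\bar x|}-1$. So (3) gives, uniformly in $v$,

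$$\mu(v)=\bar\mu(v)e^{O(\zeta)},\qquad cq\le\bar\mu(0)\le q. \tag{4}$$

For $-\Lambda+4\rho\le v\le\rho$ we have exactly $\bar\mu(v)=e^v\bar\mu(0)$. For $v<-\Lambda+4\rho$, the triangle inequality gives $\bar\mu(v)\le e^{v+8\rho}\bar\mu(0)$, and here $h=a-v\ge\Lambda-5B\ge32\rho$. Therefore

$$\bar\mu(v)\le e^{a-3h/4}\bar\mu(0)\ \text{ if }v<a,\qquad \bar\mu(v)\ge e^{a+h}\bar\mu(0)\ \text{ if }v\in[a,b]. \tag{5}$$

*Fluctuations.* The vote of $x$ for $v$ has variance at most $1-C_xe^{-d(x,v)}\le\varepsilon+d(x,v)$. By (3), $\operatorname{Var}T_v\le q(\varepsilon+|v|+5\rho)$. Thus (2) gives

$$\Pr(|T_v-\mu(v)|\ge qz)\le2\exp\Big(-\frac{cqz^2}{\varepsilon+\rho+|v|+z}\Big). \tag{6}$$

Let $E$ be the event that $T_u^R$ and $T_u^L$ are both within $q\zeta$ of their means. Since $q\zeta^2\ge\tau(\varepsilon+\rho)$, (6) gives $\Pr(E)\ge1-4e^{-c\tau}$. On $E$, the threshold $e^aT_u$ equals $e^{a+O(\zeta)}\bar\mu(0)$. In particular it is at least $\kappa q$ for a constant $\kappa>0$.

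*Distant users.* If $v<a$, then (4) and (5) give $\mu(v)\le Kqe^{-3h/4}$. For $h$ above a sufficiently large constant $h_1>B$, the second bound in (2) yields $\Pr(T_v\ge\kappa q)\le e^{-\kappa qh/2}$. This is enough, because $q\ge\tau/\zeta$.

*Other users.* Let $K_1\zeta\le h\le h_1$, with $K_1$ large. By (4) and (5), an error of the $R$-test on $E$ forces $|T_v-\mu(v)|\ge cqh$. Since $|v|\le\rho+h$, the exponent in (6) has size at least

$$\frac{cqh^2}{\varepsilon+\rho+h}\ \ge\ \frac{cqh\zeta}{\varepsilon+\rho+\zeta}\ \ge\ \frac{c\tau h}{2\zeta}.\qquad∎$$

### C. The Mechanism

Choose $t\to\infty$ so slowly that $t\le\log\lambda$, $t^4\le\Delta^2/\lambda$ and $t^7\le Q/Q^*$. Set

$$s=\Delta\ \text{ if }\Delta\ge t^2r_0\ \text{ (Case A)},\qquad s=2t^2r_0\ \text{ otherwise (Case B)}.$$

Let $J\ge0$ be the least integer with $4^J(2s/\lambda)\ge1$. For $0\le j\le J$ put

$$\rho_j=4^{J-j}\,\frac{2s}{\lambda},\qquad t_j=t+J-j,\qquad q_j=\Big\lceil t_j^3\,\frac{\varepsilon+\rho_j}{\rho_j^2}\Big\rceil .$$

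Then $1\le\rho_0\le B$ and $J=O(\log\lambda)$. Let $m=K_0q_0$ for a sufficiently large integer constant $K_0$. Note that $m=O(\log^3\lambda)$.

*Start:* Query $m$ distinct random members of $S_u\setminus\{u\}$, in random order. Keep those $x$ with $\hat d(u,x)\in[2\rho_0,3\rho_0]$, and let $\ell$ be the first one kept. Call a kept user $x$ *right* if $x=\ell$ or $\hat d(x,\ell)\le2\rho_0$, and *left* otherwise. Let $R_0$ and $L_0$ consist of the first $q_0$ right and left users.

*Approach:* For $j=0,\dots,J-1$, use $(R_j,L_j)$ to compute $W[\rho_j/2,3\rho_j/4]$ and $W[-3\rho_j/4,-\rho_j/2]$. Draw $R_{j+1}$ and $L_{j+1}$ as uniformly random $q_{j+1}$-subsets of the unqueried members of these two sets, respectively. Then query them.

*Select:* Use $(R_J,L_J)$ to compute $W=W[-\rho_J,\rho_J]$. In Case A, output $W$.

*Interview:* In Case B, query all members of $W$, and output those $v$ with

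$$|\hat d(v,\ell)-\hat d(u,\ell)|\le\delta. \tag{7}$$

If a step cannot be carried out, or would exceed the budget, output the empty set.

### D. Proof of Theorem 1(a)

*Number of queries.* The quantity $(\varepsilon+\rho)/\rho^2$ falls by a factor of at least $4$ when $\rho$ is multiplied by $4$. Also $\sum_{i\ge0}(t+i)^34^{-i}\le Kt^3$. So the number of queries before the interview is at most

$$Kt^3\Big(\frac\lambda s+\frac{\varepsilon\lambda^2}{s^2}\Big)\le K\min\{t^3Q^*,\ s/t\}. \tag{8}$$

The first bound uses $s\ge r$. The second uses $s^2\ge t^4\lambda$ and $s\ge t^2r_0$.

We show below that $\#W\le3s$ whp. In Case B we have $r\le t^2r_0$, so $Q^*\ge r_0^3/r^2\ge r_0/t^4$ and $s\le2t^6Q^*$. The total is then at most $Kt^6Q^*\le Q$.

*The start.* The start uses the lists of the sampled users to decide who votes, so Lemma 2 does not apply to it directly. We compare it with an *ideal start*, which takes the same sample but uses true distances.

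Whp, $S_u$ has at most $2\lambda$ members, all within distance $\log^2\lambda$ of $u$, and at least $c\lambda$ in each of the windows $\pm[2\rho_0,3\rho_0]$. Call this event $E_0$. By Lemma 1 and a union bound, whp $|\hat d-\bar d|\le\lambda^{-1/4}$ for all pairs of users within distance $\log^2\lambda$ of $u$. Given $E_0$, the probability that some sampled user is within $\lambda^{-1/4}$ of an endpoint of a window is $O(m\lambda^{-1/4})=o(1)$. Two users in the same window are at most $\rho_0$ apart, and two in different windows are at least $4\rho_0$ apart. Hence the real and ideal starts agree whp.

It therefore suffices to analyze the mechanism with the ideal start. For large $K_0$, given any $S_u$ satisfying $E_0$, the number of sampled users in each window is hypergeometric with mean at least $2q_0\to\infty$. So both groups exist whp. Orient the ring so that $\ell>0$. Then $(R_0,L_0)$ is $(\rho_0,t_0)$-focused, because the sums in (3) vanish.

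With the ideal start, every pair $(R_j,L_j)$ is chosen before the lists of its members have been examined. Lemma 2 thus applies at every stage, conditionally on the past.

*The approach.* Suppose that $j<J$ and $(R_j,L_j)$ is $(\rho,\tau)$-focused, where $\rho=\rho_j$ and $\tau=t_j$. Apply Lemma 2 to $W^+=W[\rho/2,3\rho/4]$.

The middle half of $[\rho/2,3\rho/4]$ contains at least $\lambda\rho/16-1$ users, each with $h/\zeta\ge\tau/16$. By Markov's inequality, at least half of them are in $W^+$, except with probability $Ke^{-c\tau}$. By (8), both $q_{j+1}$ and the number of users already queried are $o(\lambda\rho)$. So the pool from which $R_{j+1}$ is drawn then has at least $\lambda\rho/40\ge q_{j+1}$ members.

The next interval in (3) is $[\rho/4,\rho]$. A user at distance $y>0$ from it has $h=\rho/4+y$, and contributes the penalty $e^y-1$. For large $\tau$, the rate $c\tau/\zeta$ in Lemma 2 is at least $1+1/\rho$. The expected total penalty of $W^+$, restricted to $E$, is therefore at most

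$$Ke^{-c\tau^2}\sum_y y\,e^{-y/\rho}\le Ke^{-c\tau^2}\lambda\rho^2 .$$

Here $y$ runs over two progressions with spacing $2/\lambda$, and we used $\lambda\rho\ge1$. Restricted to $E$ and to the pool being large, the expected average penalty of $R_{j+1}$ is thus at most $K\rho e^{-c\tau^2}$. We need it to be at most $\rho/(4(\tau-1))$, and we apply Markov's inequality.

The same argument covers $L_{j+1}$. So the next pair is $(\rho_{j+1},t_{j+1})$-focused, except with probability $Ke^{-ct_j}$. These probabilities sum to $O(e^{-ct})=o(1)$. Hence $(R_J,L_J)$ is $(\rho_J,t)$-focused whp.

*The selection.* Apply Lemma 2 with $\zeta=\rho_J/t$. Count every user with $h<K_1\zeta$ as misplaced, and sum the bound of the lemma over the others. The expected number of misplaced users on $E$ is at most $K(\lambda\zeta+1)=o(s)$. In Case A, where $s=\Delta$ and $\rho_J=\delta$, this proves the theorem. In both cases it gives $\#W\le3s$ whp.

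*The interview.* In Case B we have $2\delta\le\rho_J\le4\lambda^{-1/3}\log^2\lambda$. By Lemma 2, the expected number of users of $[-\delta,\delta]$ missing from $W$, on $E$, is $O(\Delta e^{-ct^2})=o(\Delta)$. The expected number of members of $W$ outside $[-1,1]$, on $E$, is at most $K\lambda e^{-c/\rho_J}=o(1)$. It remains to bound the errors of (7) within $[-1,1]$.

Fix a user $y$ in one of the two starting windows. Let $Z_y$ be the number of users in $[-1,1]$ that (7) would classify wrongly with $y$ in place of $\ell$. For $|v|\le1$, both $d(v,y)$ and $d(u,y)$ lie in $[1,4B]$, and they differ by exactly $|v|$. An error therefore requires one of the two estimates to be off by at least $\big||v|-\delta\big|/2$. By Lemma 1,

$$\mathbb EZ_y\le K\sum_v e^{-c\lambda(|v|-\delta)^2}\le K\sqrt\lambda .$$

Given all the lists, the ideal start is equally likely to choose as $\ell$ any member of $S_u$ in the windows. So on $E_0$ we have $\Pr(\ell=y\mid\text{all lists})\le K/\lambda$. There are $O(\lambda)$ possible $y$. Setting $Z_\ell=0$ if no user is kept, we obtain

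$$\mathbb E[Z_\ell\mathbf 1_{E_0}]\le\frac K\lambda\sum_y\mathbb EZ_y\le K\sqrt\lambda=o(\Delta).$$

Markov's inequality completes the proof. ∎

## VI. Lower Bounds

In this section distances are again counted in hops, and $C_x=1-\varepsilon$ for all $x$. Constants may also depend on the constant in the assumed bound on $Q$.

We show that a mechanism which ignores a distant user must sometimes ignore a close one. Exchanging a close user with a distant one is easy to detect, because the mechanism may query the displaced user, whose list reveals the move. We instead insert the distant user near $u$ and move everyone in between by a single hop. This change is hard to detect unless the inserted user is itself queried.

### A. The Information in One List Entry

Let $p(d)=(1-\varepsilon)e^{-2d/\lambda}$ and $w(d)=p(d)/(1-p(d))$. Let $k(d,d')$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathrm{Ber}(p(d))\,\|\,\mathrm{Ber}(p(d')))$. Since $w(d)\le e^{-2d/\lambda}/\varepsilon$ and $w(d)\le1/(e^{2d/\lambda}-1)$, we have

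$$w(d)\le1/\varepsilon,\qquad \sum_{d\ge1}w(d)\le K\lambda\Gamma . \tag{9}$$

**Lemma 3.** *If $d,d'\ge1$ and $|d-d'|\le h=O(\lambda)$, then*

$$k(d,d')\le K\frac{h^2}{\lambda^2}\,w(d')\qquad\text{and}\qquad k(d,d')\le\frac{2h}\lambda\Big(2+\log\Big(1+\frac h{d'}\Big)\Big).$$

*Proof.* Write $p=p(d)$ and $p'=p(d')$. The divergence is at most the $\chi^2$-divergence $(p/p'-1)^2w(d')$. This gives the first bound.

For the second, put $f=1-p$ and $f'=1-p'$. We have $p\log(p/p')\le2h/\lambda$. The other term, $f\log(f/f')$, is positive only if $d>d'$. In that case it is at most $(f-f')(1+\log(f/f'))$, and $f-f'\le2h/\lambda$. Finally, $f/f'\le d/d'\le1+h/d'$, because $1-p(\cdot)$ is concave and nonnegative on $[0,\infty)$. ∎

### B. The Insertion Argument

We may assume that the mechanism never repeats a query and never queries $u$. We may also assume that $\#N_u\le4\Delta$, since replacing larger outputs by the empty set preserves perfect network formation.

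Let $\pi_x$ be the probability that the user at position $x$ is queried, and set $\pi_0=1$ to account for $S_u$. Then $\sum_x\pi_x\le Q+1$.

Let $D=\lfloor\Delta\rfloor$, and let $H$ be an integer with $D\le H=O(\lambda)$. Choose $a\in\{1,\dots,D\}$ and $b\in\{H+1,\dots,2H\}$ uniformly and independently. For $x\ne b$, put $x'=x+1$ if $a\le x<b$, and $x'=x$ otherwise. Define

$$k_x=k\big(d(x,b),\,d(x',a)\big)\ \text{ for }x\neq b,\qquad k_b=0.$$

**Lemma 4.** *Suppose that the user at position $b$ is queried or output with probability at most $1/2$, and that along a subsequence*

$$I:=\frac{(Q+1)\Gamma}{\lambda}+\sum_x\pi_x\,\mathbb E_{a,b}\,k_x=O(1).$$

*Then the mechanism does not achieve perfect network formation.*

*Proof.* Let $\sigma$ be the random assignment of names to positions, independent of $(a,b)$, and let $v=\sigma(b)$. Form $\sigma'$ by moving $v$ to position $a$ and every other name from its position $x$ to $x'$. For fixed $a,b$, the map $\sigma\mapsto\sigma'$ is a bijection that leaves $u$ in place. So $\sigma'$ is uniform and independent of $(a,b)$.

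Run the mechanism, but stop it if it is about to query $v$. Let $P$ and $P'$ be the joint laws of $(\sigma,a,b)$, the mechanism's coins and the stopped transcript, when the lists are generated under $\sigma$ and $\sigma'$ respectively.

Fix $(\sigma,a,b)$ and consider the list of the user $\sigma(x)$, where $x\ne b$. Its entry for $v$ contributes $k_x$ to the divergence between its two laws. Its entry for itself contributes nothing. For every other entry, the distance is at least $1$ under both assignments and changes by at most $1$. By Lemma 3 and (9), these entries contribute at most $K\Gamma/\lambda$ in total.

Given the assignment, different lists are independent. The chain rule for divergence therefore charges each list its divergence, multiplied by the $P$-probability that it is read before the stop. This is at most the probability that it is read in the unstopped run. The bound $k_x+K\Gamma/\lambda$ does not depend on $\sigma$, and the unstopped run does not depend on $(a,b)$. Averaging gives $\mathrm{KL}(P\|P')\le KI$.

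Let $F$ be the event that the run ends without querying or outputting $v$. By hypothesis, $P(F)\ge1/2$. The data-processing inequality gives

$$P(F)\log\frac1{P'(F)}\le KI+\log2,$$

so $P'(F)\ge e^{-2KI}/4$. Under $P'$, the user $v$ sits at a uniformly random position in $\{1,\dots,D\}$. The expected fraction of these positions that the mechanism misses is thus bounded away from $0$ along the subsequence. This fraction lies in $[0,1]$, so it cannot tend to $0$ in probability. ∎

The two distances in $k_x$ differ by at most $2H$. Lemma 3 then gives, for every position $x$,

$$\mathbb E_{a,b}\,k_x\le K\min\Big\{\frac{H^2}{\varepsilon\lambda^2},\ \frac H\lambda\log\frac{2H}D\Big\}. \tag{10}$$

The first bound uses $w\le1/\varepsilon$. For the second, note that $d(x',a)\ge\max\{1,d(x,a)-1\}\ge(d(x,a)+1)/3$. As $a$ varies, $d(x,a)$ takes each value at most twice. Hence

$$\mathbb E_a\log\Big(1+\frac{2H}{d(x',a)}\Big)\le\frac2D\sum_{i=1}^D\log\frac{7H}i\le2\log\frac{7eH}D .$$

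### C. Proof of Theorem 1(b)

Work along a subsequence on which $Q\le MQ^*$ for a constant $M$. Since $r\ge\max\{\sqrt\lambda,r_0\}$ and $r=O(\lambda)$, we have

$$c\le Q^*\le2\min\{r,\lambda^{2/3}\}.$$

Take $H=\lceil(4M+8)r\rceil$. At most $Q+4\Delta\le H/2$ users are queried or output, so the first hypothesis of Lemma 4 holds.

We claim that $\mathbb E_{a,b}k_x\le K/Q^*$ for all $x$. If $r\le\varepsilon\lambda$, then $Q^*\le2\varepsilon\lambda^2/r^2$, and the first bound in (10) proves the claim.

If $r>\varepsilon\lambda$, then $Q^*\le2\lambda/r$. In this case $r=\Delta$. Otherwise $r=r_0>\Delta$, and $r_0^3=\varepsilon\lambda^2<r_0\lambda$ would give $r_0<\sqrt\lambda<\Delta$. So $H/D$ is bounded, and the second bound in (10) proves the claim.

It follows that

$$I\le K(Q+1)\Big(\frac{\log\lambda}\lambda+\frac1{Q^*}\Big)=O(1),$$

and Lemma 4 applies. ∎

### D. Proof of Theorem 2

Condition on the set of positions and the set of names in $S_u$. The names within $S_u\setminus\{u\}$ are then uniformly assigned to its positions. The same holds for the users outside $S_u\cup\{u\}$. Both classes have at least $c\lambda$ members, except with probability $Ke^{-c\lambda}$. The queries depend only on the names in $S_u$ and on the mechanism's coins. Therefore $\pi_x\le KQ/\lambda$ for every $x\ne0$, and this is $o(1)$ by (1).

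Take $H=\lceil16\Delta\rceil$. The user at $b$ is queried or output with probability at most $1/4+o(1)$. By (10), the term $x=0$ contributes $O(1)$ to $I$. Since $x\mapsto x'$ is injective, Lemma 3 and (9) give $\sum_xk_x\le KH^2\Gamma/\lambda$. Using $\Delta^2\ge\lambda$, we obtain

$$I\le K+\frac{KQ\Gamma\Delta^2}{\lambda^2}=O(1),$$

and Lemma 4 applies. ∎

*Remark.* Let $\varepsilon>0$ be fixed and, in place of the conditions on $\Delta$ in (1), let $1\le\Delta=O(\sqrt\lambda)$. Take $H=\lceil16\Delta\rceil$, and compare the laws of all the lists under $\sigma$ and $\sigma'$, without stopping. Entries involving $v$ contribute $O(H^2/\lambda)$ to the divergence. Entries involving the fewer than $2H$ shifted users contribute a further $O(H/\lambda)$. The last paragraph of the proof of Lemma 4, with $F=\{v\notin N_u\}$, then rules out perfect network formation with any budget. For a common fixed socialness $C<1$, Theorem 1 therefore covers every attainable resolution $1\le\Delta=O(\lambda)$.
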